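\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}

\title{Event-triggered stabilization of linear plants up to the timing capacity with one fixed threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stabilization of an unstable linear plant is studied when the sensor can only send pulses without payload over a channel with uncertain delay. The plant is controllable and is observable from a scalar output. Its dimension and spectrum are arbitrary, and its initial state and disturbance obey known bounds. It is shown that a fixed level-crossing detector with hysteresis, which has no clock, model or acknowledgments, matches the best timing encoder, provided the controller may use large and fast inputs. For unknown bounded delays, the infimal pulse rate that keeps the state bounded is found exactly. If the channel holds one pulse at a time, stabilization is possible if and only if the delay bound is less than the inverse of the entropy rate. On that channel with i.i.d.\ positive delays of finite mean, a randomized controller keeps the state bounded in probability when the entropy rate is below the timing capacity, and no timing scheme does so when it is above. Finally, on a bounded-delay channel that holds any number of packets, the detector is compared with sampling the sign of the output on a fixed schedule. Event triggering needs fewer transmissions at every delay if and only if the plant has a single unstable pole.
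\end{abstract}

\section{Introduction}

Feedback loops in cyber-physical systems are closed over channels of limited capacity. Data-rate theorems~\cite{TM,NE,NFZE} say that such a loop can be stabilized when information reaches the controller faster than the entropy rate of the plant. Their sufficiency proofs place an encoder at the sensor, typically one that runs a model of the plant and keeps track of what the controller knows.

Event-triggered control~\cite{AB,Tab} starts from a much simpler device, which transmits when a signal crosses a threshold. Kofman and Braslavsky~\cite{KB} observed that the crossing times reveal the state, so that without delay any positive bit rate is enough. Pearson, Hespanha and Liberzon~\cite{PHL} determined how few costly symbols a slotted encoder needs, and gave an event-based encoder that is optimal up to a constant factor.

Khojasteh, Tallapragada, Cort\'es and Franceschetti~\cite{KTCF17,KTCF20} asked how much of this timing information survives an unknown bounded delay, and how event triggering then compares with time triggering. For one triggering strategy they found a transition when the delay equals the inverse of the entropy rate. Their vector results assume real eigenvalues and no disturbances. Disturbances are treated in~\cite{KHCF} for real and complex scalar plants. In these works the necessary and sufficient rates differ, and the sensor uses a synchronized clock, a copy of the controller's estimate, and a payload that encodes the triggering time.

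For random delays, Khojasteh, Franceschetti and Ranade~\cite{KFR} showed that the entropy rate of an undisturbed scalar plant stabilized by timing alone cannot exceed the timing capacity of Anantharam and Verd\'u~\cite{AV}. They proved sufficiency for exponential delays with a random codebook, and left vector plants and disturbances open. It has thus remained unclear how much is lost when a threshold takes the place of an optimal timing code.

We show that, as far as boundedness of the state is concerned, nothing is lost. Take any controllable plant that is observable from a scalar output, with known bounds on the initial state and disturbance and no constraint on the input. Attach one fixed level-crossing detector with hysteresis to its output.
\begin{itemize}
\item Under bounded delays, the detector achieves the infimal pulse rate of all payload-free triggering rules (Theorems~\ref{thm:nec-bounded} and~\ref{thm:suf-bounded}). If the channel holds one pulse at a time, the inverse of the entropy rate is the exact critical delay.
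\item On that channel with i.i.d.\ positive delays of any law with finite mean, the detector and a randomized controller achieve boundedness in probability at every entropy rate below the timing capacity. No payload-free rule does so above it (Theorems~\ref{thm:nec-random} and~\ref{thm:suf-random}).
\item On a bounded-delay channel that holds any number of packets, event triggering beats time-triggered sign sampling at all delays exactly when there is one unstable pole. Otherwise it loses by an exponential factor at large delays (Corollary~\ref{cor:compare}).
\end{itemize}

The main contributions are the two sufficiency theorems. The necessary conditions adapt familiar arguments: counting words with few costly symbols~\cite{PHL}, as also in zero-error timing channels~\cite{KP}, volume growth~\cite{NFZE}, and mutual information bounds~\cite{AV,KFR}.

To prove sufficiency we move the encoder into the controller, which pushes the output toward the threshold and observes whether a pulse comes back. Using the input to make a quantized output informative goes back to Delchamps~\cite{Del}; see~\cite{CGV} for estimation with adjustable thresholds. The difficulty is that the detector can only cut the uncertainty set by hyperplanes whose directions are dictated by the plant, and a set of small volume may still be long. For bounded delays we use the volume of an inflated set, a potential introduced for contextual search by Liu, Paes Leme and Schneider~\cite{LPS}. For random delays we use posterior matching~\cite{Hor,SF}, and prove that the dynamics keep the cell of the true state nearly round. This is combined with a confirmation phase and with zooming, in the spirit of~\cite{YI} and~\cite{BL,MS}.

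\subsubsection*{Notation}
Information is measured in nats. Norms are Euclidean, $\B(r)$ is the closed ball of radius $r$ about $0$, and $s^+=\max\{s,0\}$. Balls and volumes are taken in the space under discussion. We use the increasing concave functions
\begin{align*}
G(\mu)&=(1+\mu)\ln(1+\mu)-\mu\ln\mu, &&\mu\ge0,\\
H(\mu)&=-(1-\mu)\ln(1-\mu)-\mu\ln\mu, &&0\le\mu\le\tfrac12 .
\end{align*}
The letter $c$, with or without a subscript, denotes a positive constant.

\section{Problem formulation}\label{sec:setup}

\subsubsection*{System model}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+w,\qquad y=Cx,
\end{equation}
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R$. The pair $(A,B)$ is controllable and $(C,A)$ is observable. The initial state and the measurable disturbance satisfy $\|x(0)\|\le L$ and $\|w(t)\|\le\bar w$, for known $L,\bar w>0$. Listing the eigenvalues $\lambda_i$ of $A$ with multiplicity, put
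\[
a=\sum_i(\operatorname{Re}\lambda_i)^+,\qquad \alpha=\max_i\operatorname{Re}\lambda_i .
\]
We assume $a>0$. The entropy rate is $a$ nats, or $h=a/\ln2$ bits, per unit time.

Let $\X$ be the spectral subspace of the eigenvalues with nonnegative real part, $d$ its dimension, and $\Pi$ the spectral projection onto it. On $\X$, the map $e^{At}$ has determinant $e^{at}$, and
\begin{equation}\label{eq:backward}
\|e^{-At}v\|\le c(1+t)^d\|v\|,\qquad v\in\X,\ t\ge0 .
\end{equation}
We write $\phi_t$ for the linear functional $Ce^{At}$ restricted to $\X$. By observability, $\phi_t\neq0$.

\subsubsection*{Time-triggered and event-triggered sensors}
A \emph{pulse} is a packet without payload. A \emph{triggering rule} is any causal rule that emits finitely many pulses in bounded time. It may use a clock, the past of the full state, and instantaneous acknowledgments.

The \emph{detector} is the following particular rule, where $\chi>0$ is arbitrary and fixed. When it is armed and $y\ge\chi$, it emits a pulse and disarms. It rearms when $y\le-\chi$. It starts armed.

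The time-triggered counterpart of the detector is a \emph{sign sampler}. At each instant of a locally finite schedule fixed in advance, it sends one bit that says whether $y\ge0$.

\subsubsection*{Communication delay}
The \emph{pipelined channel} delivers all packets in order, each with an unknown delay in $[0,\gamma]$, where $\gamma>0$. Simultaneous arrivals are counted with multiplicity.

The \emph{serial channel} holds one pulse at a time, and discards any pulse emitted while another is in transit. Its delays are either unknown in $[0,\gamma]$, or are independent copies of a random variable $S>0$ with $\E S<\infty$. The random case is the telephone signaling channel of~\cite{AV,KFR}, with timing capacity
\begin{equation}\label{eq:cap}
\Capa(S)=\sup_W\frac{I(W;W+S)}{\E W+\E S}.
\end{equation}
The supremum is over $W\ge0$ of finite mean, independent of $S$, and may be infinite.

\subsubsection*{Controller}
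The controller has a clock and knows the model, including $\gamma$ or the law of $S$. It produces a locally bounded input causally from the arrivals. Our controllers run an estimate $\dot{\hat x}=A\hat x+Bu$ from $\hat x(0)=0$, and correct it by occasional jumps. Between jumps, the error $z=x-\hat x$ obeys $\dot z=Az+w$, whatever the input.

\subsubsection*{Stability and transmission rate}
Under bounded delays, designs are deterministic. A design \emph{stabilizes} the plant if $\|x(t)\|$ is bounded uniformly in $t$, $x(0)$, $w$ and the delays. If $b(t)$ packets are emitted by time $t$, the \emph{transmission rate} is
\[
R=\sup\,\limsup_{t\to\infty}\frac{b(t)}{t},
\]
with the supremum over all realizations. A pulse is thus charged the same as a one-bit sample.

Under random delays, designs may be randomized. A design \emph{stabilizes in probability} if
\[
\lim_{r\to\infty}\ \sup_{t,\,x(0),\,w}\Prob(\|x(t)\|>r)=0 .
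\]

\section{Necessary conditions for event triggering}

All lower bounds involving $a$ rest on one fact. Fix $r$, an input on $[0,t]$, and $w=0$. Then $\|x(t)\|\le r$ confines $e^{At}\Pi x(0)$ to a ball of fixed radius, so
\begin{equation}\label{eq:cover}
\vol\{x(0)\in\B(L):\|x(t)\|\le r\}\le c_re^{-at}.
\end{equation}

\begin{theorem}\label{thm:nec-bounded}
In the setting of Section~\ref{sec:setup}, suppose that a triggering rule and a controller stabilize the plant under delays bounded by $\gamma$.
\begin{enumerate}
\item On the pipelined channel, $R\ge G^{-1}(a\gamma)/\gamma$.
\item On the serial channel, $a\gamma<\ln2$ and $R\ge H^{-1}(a\gamma)/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $[(j-1)\gamma,j\gamma)$ the $j$th slot. Deliver at time $j\gamma$ every pulse that the channel accepts in this slot, and let $m_j$ be their number. On the serial channel, $m_j\le1$. The record $(m_1,\dots,m_N)$ determines the input on $[0,(N+1)\gamma)$.

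Take $w=0$, and suppose that $R\gamma<\mu<G^{-1}(a\gamma)$. There are $\binom{N+\lfloor\mu N\rfloor}{N}\le e^{NG(\mu)}$ records with sum at most $\mu N$. By~\eqref{eq:cover}, the initial states that produce such a record form a set of outer measure at most $ce^{N(G(\mu)-a\gamma)}$. These bounds are summable in $N$. Yet every point of $\B(L)$ lies in all but finitely many of these sets, which contradicts the Borel--Cantelli lemma. This proves 1).

On the serial channel, consider the closure of the set of values of $\Pi x(N\gamma)$ compatible with a given record, now allowing disturbances. Let $v_N^d$ be the largest volume of such a set. During the next slot the set is mapped by $e^{A\gamma}$, translated, and enlarged by at least a fixed ball. The result is covered by the sets of two records. The Brunn--Minkowski inequality gives
\[
2^{1/d}v_{N+1}\ge e^{a\gamma/d}v_N+c .
\]
Since $v_N$ is bounded, $a\gamma<\ln2$. The rate bound follows as in 1), because for $\mu\le1/2$ at most $e^{NH(\mu)}$ binary records have sum at most $\mu N$.
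\end{proof}

\begin{theorem}\label{thm:nec-random}
In the setting of Section~\ref{sec:setup}, suppose that a triggering rule and a controller stabilize the plant in probability over the serial channel with random delays. Then $a\le\Capa(S)$.
\end{theorem}

\begin{proof}
Assume $\Capa(S)<\infty$. Take $w=0$ and $x(0)$ uniform on $\B(L)$. Let $I_t$ be the mutual information between $x(0)$ and the arrivals up to time $t$, conditioned on all randomness of the design.

Given $\epsilon>0$, choose $r$ with $\Prob(\|x(t)\|\le r)\ge1-\epsilon$ for all $t$. If $x(0)$ were independent of the input, this probability would be at most $ce^{-at}$ by~\eqref{eq:cover}. Data processing for relative entropy gives $I_t\ge(1-\epsilon)at-O(1)$.

For an upper bound, emit one extra pulse at time $t$. This does not alter the arrivals up to $t$. Let $W_k$ be the idle time before the $k$th accepted pulse, $S_k$ its delay, and $D_k=W_k+S_k$. Let $\nu$ be the index of the first arrival after $t$. The event $\{\nu\ge k\}$ is determined by $D_1,\dots,D_{k-1}$. Given these variables and the randomness of the design, $W_k$ is a function of $x(0)$, and $S_k$ is independent of $x(0)$. The chain rule and~\eqref{eq:cap} give
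\[
I_t\le\Capa(S)\,\E\sum_{k\le\nu}D_k\le\Capa(S)\,(t+\E S_\nu).
\]
Since $S_1+\dots+S_{\nu-1}\le t$, we have $\E\nu=O(t)$. By Wald's identity, $\E S_\nu\le s+\E\nu\,\E(S-s)^+$ for every $s$. Hence $\E S_\nu=o(t)$. Let $t\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Conditions on the transmission rate for time triggering}

Let $R_{\rm TT}(\gamma)$ be the infimal rate of a sign sampler that, with some controller, stabilizes the plant over the pipelined channel. The schedule need not be periodic.

\begin{theorem}\label{thm:tt}
In the setting of Section~\ref{sec:setup}, there is a constant $c$, independent of $\gamma$, such that
\[
\max\Big\{h,\frac{e^{\alpha\gamma}-1}{\gamma}\Big\}\le R_{\rm TT}(\gamma)\le\frac{c\,(1+\gamma)^{n-1}e^{\alpha\gamma}}{\gamma}.
\]
\end{theorem}

\begin{proof}
With zero delay, at most $2^{b(t)}$ inputs can occur on $[0,t]$. Thus~\eqref{eq:cover} gives $R\ge h$.

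Next, use the delays in the proof of Theorem~\ref{thm:nec-bounded}, and let slot $j$ contain $n_j$ samples. Choose a unit vector $v$ with $\|e^{At}v\|\ge ce^{\alpha t}$ for $t\ge0$. Take $w=0$ and $x(0)=sv$ with $|s|\le L$. Given the bits of the earlier slots, each bit of slot $j$ is a monotone function of $s$. The slot therefore yields at most $n_j+1$ patterns. Two values of $s$ that give the same bits in $N$ slots differ by $O(e^{-\alpha\gamma N})$, since both states stay bounded. Hence $\prod_{j\le N}(n_j+1)\ge ce^{\alpha\gamma N}$. The arithmetic--geometric mean inequality gives $\gamma R+1\ge e^{\alpha\gamma}$.

For the upper bound, fix $T$ with $(C,e^{AT})$ observable, and use cycles of length $(n+1)T+\gamma$. Measure time from the start of a cycle, and suppose that $\|z(0)\|\le\rho$, where $\rho\ge\bar w$. Then $|Cz|$ and $|C\dot z|$ are at most $c_1\rho$ on $[0,(n+1)T]$.

For $i=1,\dots,n$, schedule $2M+1$ samples in $[iT,iT+T/(2M)]$. By controllability, steer $\hat x$ to multiples of a fixed vector, so that at these instants $C\hat x$ takes the values $jc_1\rho/M$, $|j|\le M$. The bits determine each $Cz(iT)$ within $O(\rho/M)$, and hence $z(0)$ within $O(\rho/M+\bar w)$. They all arrive before the cycle ends. A jump of $\hat x$ then leaves an error of at most
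\[
c_2\Gamma\big(\rho/M+(1+\gamma)\bar w\big),\qquad \Gamma=\max_{0\le t\le\gamma}\|e^{At}\| .
\]
For $M=\lceil2c_2\Gamma\rceil$ and large $\rho\ge L$, this is at most $\rho$. The cycle can then be repeated forever with bounded state. Its rate is at most $n(2M+1)/\gamma$, and $\Gamma\le c(1+\gamma)^{n-1}e^{\alpha\gamma}$.
\end{proof}

\section{Sufficient conditions for event triggering}

\subsection{Preliminary results}

\begin{lemma}\label{lem:convex}
Let $K\subset\X$ be bounded and convex, with nonempty interior.
\begin{enumerate}
\item If $K$ has width $\ell$ in some direction, a slab of thickness $s$ normal to that direction contains at most a fraction $ds/\ell$ of its volume.
\item If $K$ contains a ball of radius $r$, then $\vol K\ge c_dr^{d-1}\diam K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a section normal to the direction, of $(d-1)$-dimensional volume $\sigma$. The cones joining it to two extreme points of the closure of $K$ in that direction have total volume $\sigma\ell/d$. Hence $\sigma\le d\vol K/\ell$. Integration gives 1). For 2), use the direction of a diameter and the section through the center of the ball.
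\end{proof}

\begin{lemma}\label{lem:obs}
The functionals $\phi_t$ have the following properties.
\begin{enumerate}
\item For all but countably many $T>0$, any $d$ of $\phi_0,\phi_T,\phi_{2T},\dots$ are linearly independent. We call such $T$ \emph{generic}.
\item For each $s_0>0$ there is $c$ such that, for all nonzero $v\in\X$ and all $\epsilon>0$, the set $\{s\in[0,s_0]:|\phi_sv|\le\epsilon\|v\|\}$ has measure at most $c\epsilon^{1/d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For distinct $k_1,\dots,k_d$, the determinant of the rows $\phi_{k_iT}$ is analytic in $T$. Its Taylor coefficient of order $d(d-1)/2$ is $\det[k_i^j/j!]_{0\le j<d}$ times the determinant of the observability matrix on $\X$. This is nonzero, so the determinant has countably many zeros. There are countably many choices of the $k_i$, which proves 1).

For 2), let $\|v\|=1$ and $f(s)=\phi_sv$. By observability and compactness, $\max_{j<d}|f^{(j)}(s)|\ge2\kappa>0$ on $[0,s_0]$, uniformly in $v$. The derivatives up to order $d$ are uniformly bounded. So $[0,s_0]$ splits into a bounded number of intervals, on each of which $|f^{(j)}|\ge\kappa$ for some $j<d$. We may assume $\epsilon<\kappa$, and then intervals with $j=0$ contribute nothing. For $j\ge1$, apply the sublevel estimate of~\cite{CCW}: if $|f^{(j)}|\ge\kappa$ on an interval, its subset where $|f|\le\epsilon$ has measure at most $c_j(\epsilon/\kappa)^{1/j}$.
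\end{proof}

\subsection{Querying the detector through the plant}

The controller works in cycles of a fixed length $\T>1$. It makes $\hat x$ jump only at the end of a cycle, and only by a vector in $\X$. Thus $(I-\Pi)z$ is bounded for all time.

Measure time from the start of the current cycle, and put $\zeta=\Pi z(0)$. There is a constant $\eta_0$, depending on $\T$ but not on $\zeta$, the input or the cycle, such that during the cycle
\begin{equation}\label{eq:noise}
|Cz(t)-\phi_t\zeta|\le\eta_0,\qquad\|\Pi z(t)-e^{At}\zeta\|\le\eta_0 .
\end{equation}
Set $\eta=\eta_0+2\chi$. A \emph{query} $(t,\theta)$, with $\theta\in[-\infty,\infty]$, is an action that causes a pulse if $\phi_t\zeta\ge\theta+\eta$ and no pulse if $\phi_t\zeta\le\theta-\eta$. In a \emph{reversed query}, these two outcomes are exchanged.

\begin{lemma}\label{lem:query}
There is a number $Q$, depending only on $A,B,C,\bar w,\chi$, with the following property. Suppose that the controller knows a bound $\rho\ge\|\zeta\|$. For every $\epsilon>0$ that is small enough in terms of $\rho$ and $\T$, it can run the cycle as follows.
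\begin{enumerate}
\item At most $Q$ pulses are emitted in $[0,1]$, after which the output is in a \emph{low} mode.
\item Later pulses occur only in disjoint windows $[t,t+\epsilon]$, which the controller opens causally. Each window contains at most one pulse.
\item In the low mode, a window can carry any query $(t,\theta)$, or a switch to a \emph{high} mode, which emits one pulse. In the high mode, it can carry any reversed query, or a switch back, which emits none.
\item On $[1,\T]$, the state and input are bounded in terms of $\rho,\T,1/\epsilon$. On $[0,1]$, they are bounded in terms of these and $\|x(0)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=Z(\rho,\T)$ bound $|Cz|$ and $|C\dot z|$ during the cycle. Put $\bar y=Z+\chi$ and take $\epsilon\le\chi/Z$.

Let $k\le n$ be the least positive integer with $CA^{k-1}B\ne0$. By observability, there is $\bar x$ with $C\bar x=1$ and $CA^j\bar x=0$ for $0<j<k$. On $[0,1]$, steer $\hat x$ to $-\bar y\bar x$ with the minimum-energy input, which has the form $u=B^\top e^{-A^\top t}q$.

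On this interval $y=f+g$, where $g$ is the response to $w$. The function $g$ has a fixed Lipschitz constant $c_1$. The function $f$ solves a fixed linear differential equation of order $2n$ with constant coefficients. A nonzero solution of such an equation has a bounded number of zeros in $[0,1]$. Applied to $f'$, this shows that $f$ has a bounded number of monotone pieces, regardless of $x(0)$ and $q$.

Between consecutive pulses, $y$ falls by $2\chi$ and rises by $2\chi$. Within a monotone piece, one of these two changes must come from $g$. Pulses in a piece are therefore at least $2\chi/c_1$ apart. This gives $Q$.

On $[1,\T]$, use
\[
u=(CA^{k-1}B)^\dagger\big(\psi^{(k)}-CA^k\hat x\big),
\]
where $\dagger$ denotes a right inverse. This enforces $C\hat x=\psi$ for any smooth $\psi$ that starts flat at $-\bar y$. Hence $y=\psi+Cz$.

Outside windows, keep $\psi=-\bar y$ in the low mode and $\psi=\bar y$ in the high mode. Then $y\le-\chi$ or $y\ge\chi$, respectively, and no pulse occurs. For a switch, let $\psi$ make a monotone step. For a query, let it rise monotonically to $\chi-\theta$ and return monotonically. For a reversed query, let it fall to $-\chi-\theta$ and return. Clip these extreme values to $[-\bar y,\bar y]$.

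Within a window, $Cz$ varies by at most $\chi$. So $y$ can rise or fall by $2\chi$ between two instants only if $\psi$ changes in the same direction. This gives the pulse counts in 2) and 3).

If $\phi_t\zeta\ge\theta+\eta$, then $Cz\ge\theta+\chi$ throughout the window. A query then fires the detector, and a reversed query fails to rearm it. If $\phi_t\zeta\le\theta-\eta$, then $Cz\le\theta-\chi$. A query then stays silent, and a reversed query rearms the detector, which fires on the way back. Clipping does not affect these conclusions, since $|Cz|\le Z$.

Finally, build $\psi$ from rescaled copies of one smooth step and one smooth bump. Then $|\psi^{(k)}|\le c\bar y\epsilon^{-k}$, which gives 4).
\end{proof}

\begin{remark}
The tolerance $\eta$ does not depend on $\rho$, and $Q$ depends on neither $\rho$ nor $\T$. Both facts are used below. The reset on $[0,1]$ is what allows the plant to have zeros anywhere in the complex plane.
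\end{remark}

\subsection{Bounded delay}

\begin{theorem}\label{thm:suf-bounded}
In the setting of Section~\ref{sec:setup}, let the sensor be the detector and let the delays be bounded by $\gamma$.
\begin{enumerate}
\item On the pipelined channel the plant can be stabilized, and the infimal rate is
\[
R_{\rm ET}(\gamma)=G^{-1}(a\gamma)/\gamma .
\]
\item On the serial channel it can be stabilized if and only if $\gamma<1/h$. The infimal rate is then $H^{-1}(a\gamma)/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:nec-bounded}. For sufficiency, take $\mu$ with $G(\mu)>a\gamma$ in case 1), and $\mu\le1/2$ with $H(\mu)>a\gamma$ in case 2).

\emph{Step 1: the code.} Choose a generic $T>\gamma$ such that the same inequality holds with $T$ in place of $\gamma$. Let $\mathcal C$ be the set of words of $N$ nonnegative integers with sum at most $\mu N$. In case 2), allow only the letters $0$ and $1$. By Stirling's formula, we can fix $N$ with
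\begin{equation}\label{eq:code}
|\mathcal C|\ge4e^{aNT}.
\end{equation}

A cycle carries $P$ words, where $P$ is chosen below. The letters correspond to the times $t_0+kT$, $0\le k<PN$, with $t_0=2+\gamma$. The cycle length is $\T=t_0+PNT$. Choose $r\ge\eta$ with $r\|\phi_s\|\ge2\eta$ at all letter times $s$, and define
\[
V(K)=\vol(K+\B(r)),\qquad K\subset\X .
\]
The controller maintains a compact convex set $K\ni\zeta$, initially $\Pi\B(L)$.

\emph{Step 2: one letter.} Let $s$ be a letter time. Consider the words of $\mathcal C$ that extend the part of the current word received so far. Let $p_0,\dots,p_M$ be the fractions of them whose next letter is $0,\dots,M$, where $M$ is the largest possible next letter. Each $p_m$ is at least $1/|\mathcal C|$. Along any complete word, the fractions multiply to $1/|\mathcal C|$.

Choose $-\infty=\theta_0<\theta_1<\dots<\theta_{M+1}=\infty$ so that the slab $\{\theta_m\le\phi_s\le\theta_{m+1}\}$ contains a fraction $p_m$ of the volume of $K+\B(r)$. Ask the queries with thresholds $\theta_1,\dots,\theta_M$ in a burst starting at $s$. Make the burst shorter than $T-\gamma$, and so short that $\phi_t\zeta$ changes by at most $\eta$ during it.

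All pulses of the burst arrive before $s+T$, and all earlier pulses have left the channel before $s$. In case 2) nothing is discarded, since $M\le1$. The controller therefore learns the number $m$ of pulses, and takes it as the next letter. By the definition of a query,
\[
\theta_m-2\eta\le\phi_s\zeta\le\theta_{m+1}+2\eta .
\]
Intersect $K$ with this slab to obtain $K_{\rm new}$.

The set $K_{\rm new}+\B(r)$ lies in $K+\B(r)$, and within distance $2r$ of the $m$th slab. If $K$ has width $\ell$ in the direction of $\phi_s$, Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:letter}
V(K_{\rm new})\le\min\{1,\ p_m+4dr/\ell\}\,V(K).
\end{equation}
Call the letter \emph{wide} if $\ell\ge\ell_0=8drN|\mathcal C|$. Its factor in~\eqref{eq:letter} is then at most $p_m(1+\frac1{2N})$. By~\eqref{eq:code}, a word made of wide letters multiplies $V$ by at most $2/|\mathcal C|\le e^{-aNT}/2$.

\emph{Step 3: one cycle.} Let $K$ and $K^*$ be the sets at the start and end of the cycle. By~\eqref{eq:noise}, the next cycle can start from $K'=e^{A\T}K^*+\B(r)$. A jump of $\hat x$ translates $K'$ so that it contains $0$.

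By Lemma~\ref{lem:obs} and compactness, there is $\kappa>0$ such that every unit vector $v\in\X$ satisfies $|\phi_sv|\ge\kappa\|\phi_s\|$ at all but at most $d-1$ letter times of the cycle. Suppose that $\diam K^*\ge\ell_0/\kappa$, and take $v$ along a diameter of $K^*$. Every intermediate set contains $K^*$, so all but at most $d-1$ letters were wide. Hence
\[
V(K^*)\le(e^{-aNT}/2)^{P-d}\,V(K).
\]

By~\eqref{eq:backward}, $K'+\B(r)\subset e^{A\T}(K^*+\B(qr))$ for some $q\ge1$ that is polynomially bounded in $P$. By convexity, $K^*+\B(qr)$ has volume at most $q^dV(K^*)$. Therefore
\[
V(K')\le e^{a(t_0+dNT)}q^d\,2^{d-P}\,V(K)\le V(K)/2
\]
for all large $P$. If instead $\diam K^*<\ell_0/\kappa$, then $V(K')$ is at most a constant $V^*$. In both cases
\[
V(K')\le\max\{V(K)/2,\ V^*\}.
\]

\emph{Step 4: conclusion.} Thus $V$ is bounded over all cycles. By Lemma~\ref{lem:convex}, so is $\diam K$, say by $\rho$. This bound does not involve the window length. We can therefore use the same $\rho$ and the same small $\epsilon$ in every cycle, and Lemma~\ref{lem:query} bounds the state and the input.

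A cycle contains at most $Q+P\mu N$ pulses, so $R\le\mu/\gamma+Q/(PN\gamma)$. Let $P\to\infty$, and then let $\mu$ decrease to its infimum.
\end{proof}

\begin{remark}
Suppose that $w=0$ and that the detector levels are $\pm\chi e^{-\sigma t}$, decaying like the triggering function of~\cite{KTCF17}. Applying the construction to $e^{\sigma t}x$ gives $\|x(t)\|\le ce^{-\sigma t}$. The condition and the rates are those of Theorem~\ref{thm:suf-bounded}, with $a$ replaced by $\sum_i(\operatorname{Re}\lambda_i+\sigma)^+$.
\end{remark}

\subsection{Random delay}

\begin{theorem}\label{thm:suf-random}
In the setting of Section~\ref{sec:setup}, let the sensor be the detector. Let the channel be serial, with i.i.d.\ delays distributed as $S>0$, where $\E S<\infty$. If $a<\Capa(S)$, then a randomized controller stabilizes the plant in probability.
\end{theorem}

\begin{proof}
We design a cycle indexed by a large integer $N$. Below, ``w.h.p.'' means with probability tending to one as $N\to\infty$, and terms $o(N)$ have deterministic bounds.

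\emph{Step 1: discretization.} Choose $W$ with $I(W;W+S)>a\,\E(W+S)$. For an integer $J$, and $\delta>0$ with $\Prob(S\in\delta\mathbb Z)=0$, put
\[
X=\min\{\lfloor W/\delta\rfloor,J\},\quad\Sigma=\lceil S/\delta\rceil,\quad Y=X+\Sigma,
\]
and $\bar t=\delta(\E Y+\frac12)\le\E(W+S)+2\delta$. As $\delta\to0$ and $J\delta\to\infty$, the pair $(\delta X,\delta Y)$ converges to $(W,W+S)$. Mutual information is lower semicontinuous under weak convergence~\cite{Pos}. So we can fix $\delta$ and $J$ with
\[
\beta=\frac{I(X;Y)-a\bar t}{5d}>0 .
\]
The positive integer variables $\Sigma$ and $Y$ have finite means, and hence finite entropies. Denote their mass functions by $p_\Sigma$ and $p_Y$.

A cycle will contain at most $Q+(J+2)N$ pulses. Let $\Delta$ be the largest of this many independent delays. Since $\E S<\infty$, we have $\E\Delta=o(N)$. Put $\tau_0=(N\E\Delta)^{1/2}$ and $t_0=\tau_0+2$. Then
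\begin{equation}\label{eq:wait}
t_0=o(N),\qquad\E\Delta/\tau_0\to0 .
\end{equation}

Steps 2--5 describe an \emph{ideal cycle}. In it the unknown vector $\xi$ is uniform on $\B(2)\subset\X$, the channel is free at time $t_0$, windows have zero length, and a query $(s,\theta)$ fires exactly when $\phi_s\xi>\theta$.

\emph{Step 2: posterior matching.} There are $N$ rounds. In round $k$, the controller draws $U_k$ uniformly from $[0,\delta]$. It plans queries at the times
\[
s_{kj}=t_{k-1}+U_k+j\delta,\qquad0\le j\le J,
\]
with thresholds $\theta_{kj}$, where $\theta_{kJ}=-\infty$. For $p\in\B(2)$, put
\[
X_k(p)=\min\{j:\phi_{s_{kj}}p>\theta_{kj}\}.
\]
The thresholds are chosen one after another so that $X_k(\xi)$ has the law of $X$ under the current posterior density $f_{k-1}$ of $\xi$. This is possible because hyperplanes have zero mass.

The queries are asked until a pulse arrives. The first pulse of the round is accepted, with some delay $S_k$, and any later ones are discarded. Rounding the arrival time up to the grid of the round reveals $Y_k=X_k(\xi)+\Sigma_k$, where $\Sigma_k=\lceil S_k/\delta\rceil$. Put $t_k=t_{k-1}+U_k+\delta Y_k$. The posterior given $\mathcal H_k=(U_l,Y_l)_{l\le k}$ is
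\begin{equation}\label{eq:bayes}
f_k(p)=f_{k-1}(p)\,\frac{p_\Sigma(Y_k-X_k(p))}{p_Y(Y_k)} .
\end{equation}

By construction, the pairs $(U_k,Y_k)$ are i.i.d. So are the $\Sigma_k$. At $p=\xi$, the ratio in~\eqref{eq:bayes} is $p_\Sigma(\Sigma_k)/p_Y(Y_k)$. Apply the strong law of large numbers to the two sequences separately. W.h.p., for all $k\le N$,
\begin{equation}\label{eq:lln}
\ln f_k(\xi)=kI(X;Y)+o(N),\qquad t_k=k\bar t+o(N).
\end{equation}
Fix a deterministic $t^*=N\bar t+o(N)$ such that $t_N+J\delta\le t^*$ w.h.p. If this inequality fails, the cycle is abandoned.

\emph{Step 3: the true cell is small.} Given $\mathcal H_k$, the level sets of $(X_1,\dots,X_k)$ partition $\B(2)$ into convex cells. They are cut out by at most $JN$ hyperplanes, so at most $\Lambda=(JN+1)^d$ of them have positive volume. By~\eqref{eq:bayes}, $f_k$ is constant on each cell. Let $K_k$ be the cell of $\xi$. Given $\mathcal H_k$ and $K_k$, the vector $\xi$ is uniform on $K_k$.

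The posterior mass $f_k(\xi)\vol K_k$ is at most $1$. It is less than $1/(\Lambda N^2)$ with probability at most $N^{-2}$. With~\eqref{eq:lln}, this shows that w.h.p.
\begin{equation}\label{eq:cellvol}
\vol(e^{At_k}K_k)=e^{-5d\beta k+o(N)},\qquad0\le k\le N .
\end{equation}
In particular, the diameters $D_k$ of these sets are all at least $e^{-5\beta N-o(N)}$.

We now show that $\xi$ is far from every cutting hyperplane. Condition on $\mathcal H_{k-1}$ and $K_{k-1}$. Apply part 2) of Lemma~\ref{lem:obs} to a diameter of $e^{At_{k-1}}K_{k-1}$ and the random time $U_k+j\delta$. Except with probability $O(N^{-2})$, the interval $\phi_{s_{kj}}K_{k-1}$ has length at least $N^{-2d}D_{k-1}$.

Condition also on $U_k$. Then $\theta_{kj}$ is fixed and $\xi$ is still uniform on $K_{k-1}$. By Lemma~\ref{lem:convex}, except with probability $2dN^{-2}$, the distance from $\phi_{s_{kj}}\xi$ to $\theta_{kj}$ is at least $N^{-2}$ times that length. A union bound gives, w.h.p.,
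\[
|\phi_{s_{kj}}\xi-\theta_{kj}|\ge e^{-5\beta N-o(N)}\quad\text{for all }k,j .
\]
Also $\|\xi\|\le2-1/N$ w.h.p.

All query times are at most $t^*$. By~\eqref{eq:backward}, these margins imply that $e^{At^*}K_N$ contains a ball of radius $e^{-5\beta N-o(N)}$ about $e^{At^*}\xi$. By~\eqref{eq:cellvol}, its volume is $e^{-5d\beta N+o(N)}$. Part 2) of Lemma~\ref{lem:convex} now yields, w.h.p.,
\begin{equation}\label{eq:round}
\diam(e^{At^*}K_N)\le e^{-5\beta N+o(N)}\le e^{-4\beta N}.
\end{equation}

\emph{Step 4: selecting an estimate.} The controller does not know which cell is $K_N$. It lists one point from each cell of positive volume. Starting at $t^*$, it halves the list in each of $\lceil\log_2\Lambda\rceil$ slots of length $2\sqrt N$.

At the start $t$ of a slot, suppose that some listed point $p$ satisfies
\begin{equation}\label{eq:list}
\|e^{At}(p-\xi)\|\le r
\end{equation}
for a known $r$. By~\eqref{eq:round}, this holds initially with $r=e^{-4\beta N}$. By Lemma~\ref{lem:obs} and a union bound over pairs, there is $s\in[t,t+1]$ such that
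\[
|\phi_s(p'-p'')|\ge\kappa\|e^{At}(p'-p'')\|
\]
for all listed $p',p''$, where $\kappa=c\Lambda^{-2d}$.

Order the $m$ listed points by the value of $\phi_s$, and let $p^*$ be the $\lceil m/2\rceil$th. Put $c_0=\max_{0\le t'\le1}\|\phi_{t'}\|$, and ask the query $(s,\phi_sp^*+2c_0r)$.
\begin{itemize}
\item If it fires, then $\phi_sp>\phi_sp^*$. Keep the points after $p^*$.
\item If it does not, then $\phi_sp\le\phi_sp^*+3c_0r$. Keep the points up to and including $p^*$. If this removes $p$, then $\|e^{At}(p-p^*)\|\le3c_0r/\kappa$.
\end{itemize}
In either case,~\eqref{eq:list} holds at the next slot with $r$ multiplied by $e^{2\|A\|\sqrt N}(1+3c_0/\kappa)$.

The controller decides that the query fired if a pulse arrives in the slot. These decisions are all correct if the $O(\ln N)$ delays involved are below $\sqrt N$, which holds w.h.p. At a deterministic time $t^{**}=t^*+o(N)$, one point $\hat\xi$ remains. The total growth of $r$ is $e^{o(N)}$, so w.h.p.
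\begin{equation}\label{eq:estimate}
\|e^{At^{**}}(\xi-\hat\xi)\|\le e^{-3\beta N}.
\end{equation}

\emph{Step 5: confirmation.} Silence may be due to a long delay, so we confirm $\hat\xi$ using arrivals only. Let $\tau$ be generic. The $d+1$ functionals $\phi_{3i\tau}$, $1\le i\le d+1$, satisfy a linear relation whose coefficients are all nonzero. Let $\sigma_i$ be their signs. If $\sigma_i\phi_{3i\tau}v\ge0$ for all $i$, then $v=0$. By compactness,
\begin{equation}\label{eq:simplex}
\|v\|\le c_\tau\max_i(-\sigma_i\phi_{3i\tau}v),\qquad v\in\X,
\end{equation}
for some $c_\tau\ge1$. Let $\tau\to\infty$ with $N$, so slowly that $\tau+\ln c_\tau=o(N)$.

At $t^{**}$, force a pulse with the threshold $-\infty$. At each time $s_i=t^{**}+3i\tau$, run a test that fires when
\[
\sigma_i\phi_{s_i}(\xi-\hat\xi)>-e^{-2\beta N}.
\]
For $\sigma_i=1$, this is a query. For $\sigma_i=-1$, it is a reversed query, with switches of mode at $s_i-\tau$ and $s_i+\tau$. The cycle ends at $\T=t^{**}+(3d+5)\tau=O(N)$.

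The controller \emph{accepts} $\hat\xi$ if both of the following occur:
\begin{itemize}
\item a pulse arrives after the window at $t^{**}$ has closed, and before $t^{**}+\tau$;
\item the number of later arrivals in the cycle equals the number of tests plus the number of upward switches.
\end{itemize}
W.h.p.,~\eqref{eq:estimate} holds and all delays in this step are below $\tau/2$. In that case $\hat\xi$ is accepted.

\emph{Step 6: the real cycle.} Fix $N$. Given the $U_k$, only countably many queries can occur, so almost surely none has $\phi_s\xi=\theta$. Almost surely, no delay lies in $\delta\mathbb Z$. Let $\mathcal G$ be the event that all the w.h.p.\ events of Steps 2--5 occur, that every query has $|\phi_s\xi-\theta|>\epsilon_0$, and that every delay is farther than $\epsilon_0$ from $\delta\mathbb Z$. For a small enough $\epsilon_0=\epsilon_0(N)<\min\{\delta,1\}/2$, the event $\mathcal G$ still holds w.h.p.

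Choose $\rho_0\ge\|\Pi\|L$ with $\eta/\rho_0<\min\{\epsilon_0,e^{-2\beta N}\}$. The controller starts each real cycle with a bound $\rho\ge\max\{\rho_0,\|\zeta\|\}$, initially $\rho_0$. It applies Lemma~\ref{lem:query} with window length $\min\{\epsilon_0,\chi/Z(\rho,\T)\}$. It draws $\Omega$ uniformly from $\B(1)\subset\X$, and runs Steps 2--5 on
\[
\xi=\zeta/\rho+\Omega .
\]
A threshold $\theta$ for $\xi$ at time $s$ is implemented as the threshold $\rho(\theta-\phi_s\Omega)$ for $\zeta$. Its tolerance in terms of $\xi$ is $\eta/\rho$. If an observation leaves the procedure undefined, the cycle is abandoned without acceptance. We record two properties.

First, acceptance is never wrong. The first required arrival occurs outside all windows, so it leaves the channel empty. Every later arrival then comes from a test or an upward switch, each of which emits at most one pulse. Acceptance therefore implies that all tests fired. By~\eqref{eq:simplex},
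\[
\|e^{At^{**}}(\xi-\hat\xi)\|\le2c_\tau e^{-2\beta N}.
\]
On acceptance, the controller adds $\rho e^{A\T}(\hat\xi-\Omega)$ to $\hat x$. Otherwise it makes no jump. By~\eqref{eq:noise}, for large $N$ a valid bound for the next cycle is
\begin{equation}\label{eq:zoom}
\rho'=\begin{cases}\max\{\rho_0,e^{-\beta N}\rho\}&\text{on acceptance},\\ e^{\beta'N}\rho&\text{otherwise},\end{cases}
\end{equation}
where $\beta'>0$ does not depend on $N$.

Second, acceptance is likely if the channel is free at $t_0$. Drive the real and ideal cycles by the same $\xi$, the same $U_k$ and the same delays. On $\mathcal G$, the margins exceed the tolerance and the window length. The two cycles then ask the same queries and make the same readings, so both accept. Given the past, the density of $\xi$ is at most $2^d$ times the uniform density on $\B(2)$. The conditional probability that $\mathcal G$ fails therefore tends to zero, uniformly in the past and in $w$.

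\emph{Step 7: stability.} For each cycle $j\ge0$, draw in advance $Q$ delays for the pulses accepted in $[0,1]$, and $(J+2)N$ delays for those accepted later. Let $\Delta_j$ be their maximum. Let $\mathcal F_j$ be generated by all random variables of earlier cycles. Let $\rho_j$ be the bound, and $r_j$ the remaining busy time of the channel, at the start of cycle $j$. Both are $\mathcal F_j$-measurable, and
\begin{equation}\label{eq:busy}
r_{j+1}\le(r_j-\T)^++\Delta_j .
\end{equation}

Let $\mathcal G_j$ be the event that $\mathcal G$ holds in cycle $j$ and $\Delta_j\le\tau_0$. By Step 6 and~\eqref{eq:wait}, $\Prob(\mathcal G_j^c\mid\mathcal F_j)\le\pi_N$ for a deterministic sequence $\pi_N\to0$. If $r_j\le\tau_0$ and $\mathcal G_j$ holds, then the channel is free at $t_0$ and the cycle accepts. Define
\[
q=\frac{(\beta+\beta')N}{\tau_0},\qquad\Psi_j=\ln\frac{\rho_j}{\rho_0}+qr_j .
\]
We claim that
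\begin{equation}\label{eq:drift}
\Psi_{j+1}\le(\Psi_j-\beta N)^++\Xi_j,
\end{equation}
where $\Xi_j=q(\Delta_j+\tau_0\mathbf 1_{\mathcal G_j^c})$. Indeed, use~\eqref{eq:zoom} and~\eqref{eq:busy} in three cases.
\begin{itemize}
\item If $r_j>\tau_0$, then $r_{j+1}\le r_j-\tau_0+\Delta_j$, and the decrease $q\tau_0$ exceeds $\beta'N$ by $\beta N$.
\item If $r_j\le\tau_0$ and $\mathcal G_j$ holds, the cycle accepts and $r_{j+1}\le\Delta_j$.
\item If $\mathcal G_j$ fails, the term $q\tau_0$ in $\Xi_j$ covers both $\beta N$ and $\beta'N$.
\end{itemize}

For $s\ge0$,
\[
\Prob(\Xi_j>s\mid\mathcal F_j)\le\Prob(2q\Delta>s)+\pi_N\mathbf 1_{\{s<2q\tau_0\}}.
\]
By~\eqref{eq:wait}, the integral of the right side over $s$ is $o(N)$. Fix $N$ so large that this integral is less than $\beta N$.

By~\eqref{eq:drift} and induction, $\Psi_j$ is stochastically dominated by the solution of $\Psi'_{j+1}=(\Psi'_j-\beta N)^++\Xi'_j$, $\Psi'_0=0$, where the $\Xi'_j\ge0$ are i.i.d.\ with mean less than $\beta N$. This is the recursion of a stable single-server queue, so its laws are tight~\cite{Loy}. Hence the $\rho_j$ are tight, uniformly in $x(0)$ and $w$. By Lemma~\ref{lem:query}, the state during cycle $j$ is bounded by a locally bounded function of $\rho_{j-1}$ and $\rho_j$, and during the first cycle by a constant. This completes the proof.
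\end{proof}

\begin{remark}
For exponential delays, $\Capa(S)=1/(e\,\E S)$~\cite{AV}. The detector therefore gives boundedness in probability for every plant of Section~\ref{sec:setup} with $a\,\E S<1/e$. The same threshold was reached in~\cite{KFR} with a random codebook, for convergence to zero of undisturbed scalar plants.
\end{remark}

\subsection{Comparison with time triggering}

\begin{corollary}\label{cor:compare}
In the setting of Section~\ref{sec:setup}, the following hold on the pipelined channel.
\begin{enumerate}
\item If $\gamma\le2/h$, then $R_{\rm ET}(\gamma)\le R_{\rm TT}(\gamma)/2$.
\item If $A$ has exactly one eigenvalue with positive real part, the same inequality holds for every $\gamma$.
\item If $A$ has at least two, counted with multiplicity, then
\[
\lim_{\gamma\to\infty}\frac1\gamma\ln\frac{R_{\rm ET}(\gamma)}{R_{\rm TT}(\gamma)}=a-\alpha>0 .
\]
\end{enumerate}
\end{corollary}

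\begin{proof}
Let $\mu=G^{-1}(a\gamma)=\gamma R_{\rm ET}$. If $\gamma\le2/h$, then $\mu\le1$, because $G(1)=2\ln2$. Concavity gives $a\gamma\ge2\mu\ln2$, so $R_{\rm ET}\le h/2$. Theorem~\ref{thm:tt} yields 1).

If $\mu>1$, then
\[
G(\mu)=\ln(1+\mu)+\mu\ln(1+1/\mu)\ge\ln(2+2\mu),
\]
so $2\mu\le e^{a\gamma}-2$. In case 2) we have $a=\alpha$, and Theorem~\ref{thm:tt} applies again.

Finally, $\mu\sim e^{a\gamma-1}$ as $\gamma\to\infty$, while $\gamma^{-1}\ln R_{\rm TT}\to\alpha$ by Theorem~\ref{thm:tt}. This proves 3).
\end{proof}

\begin{remark}
As $\gamma\to0$, we have $R_{\rm ET}\sim a/\ln(1/(a\gamma))$, while $R_{\rm TT}\ge h$. The advantage of event triggering is then unbounded. The reversal at large delays has a simple cause. The channel can merge all pulses of a slot into a single count, which must resolve all unstable modes at once. Sign samples keep their positions in the sequence, so they can resolve the modes one at a time. By Theorem~\ref{thm:nec-bounded}, no payload-free triggering rule avoids this. The reversal is not asserted for packets with encoded payloads.
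\end{remark}

\section{Conclusions}

For controllable linear plants observed through one scalar output, with bounded initial state and disturbance, a fixed level-crossing detector reaches the limits of stabilization by timing. Under bounded delay it achieves the infimal pulse rate. Under i.i.d.\ positive delays of finite mean on the serial channel, it achieves boundedness in probability up to the timing capacity. On the pipelined channel, whether it always beats sign sampling is decided by the number of unstable poles.

The controllers use large and fast probing inputs, and no attempt was made to keep the bound on the state small. The limits under actuator constraints remain open, as do moment stability under random delay and the boundary case $a=\Capa(S)$.

\end{document}
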